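# The Deterministic Oracle Complexity of the Resource Constrained Shortest Path Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider shortest paths under $k$ resource constraints in an $n$-node graph, with edge costs in $[0..C]$ and edge resources in $[0..R]$. For $k=1$, Mehlhorn and Ziegelmann solve the LP relaxation with $O(\log(nRC))$ shortest path computations. We study deterministic algorithms that see the weights only through such computations. For $k\ge24$, $nR\ge k^5$ and $C\le(nR)^k$ we prove that $\Theta(k^2\log(nR))$ computations are necessary and sufficient. The lower bound holds even if each call may optimize an arbitrary function of the cost and resources of a path. It also shows that a deterministic membership test for 0/1 polytopes in dimension $d$ needs $\Omega(d^2)$ linear optimizations. For fixed $k$ and large costs, $(\log(nR))^5\le\log C\le(nR)^{1/4}$, we show that the right number of shortest path computations is $\Theta(\log C/\log\log C)$.

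## 1 Introduction

In the resource constrained shortest path problem (CSP), every edge of an $n$-node graph has an integer cost in $[0..C]$ and consumes an integer amount in $[0..R]$ of each of $k$ resources. We want a cheapest path between two given nodes whose consumption stays within given limits. The exact algorithms of [HZ80, BC89, MZ00] begin with an LP relaxation, which they attack by repeated shortest path computations with combined edge weights.

Mehlhorn and Ziegelmann [MZ00] proved that for one resource their hull approach solves the relaxation with $O(\log(nRC))$ such computations. For several resources they obtained polynomiality from the Ellipsoid method. The center of gravity method gives the better count $O(k^2\log(knR)+k\log C)$. We ask how far any method of this kind can go.

Nemirovski and Yudin [NY83] showed that convex minimization to accuracy $\varepsilon$ needs $\Omega(k\log(1/\varepsilon))$ subgradients. Braun, Guzmán and Pokutta [BGP17] proved the same bound for randomized algorithms. Scaled to integers of size $R$, these examples give $\Omega(k\log R)$, which is a factor $k$ below the upper bound. We know of no better published bound for solving the relaxation exactly. Klein and Young [KY15] give lower bounds for approximate Dantzig–Wolfe algorithms.

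Bounds that are quadratic or nearly quadratic in the dimension are known for weaker oracles. Maass and Turán [MT94] prove $\Omega(k^2\log R)$ for learning a halfspace, where an adversary may return any violated constraint. Vempala [Vem26] treats membership oracles. A shortest path computation must return a *most* violated constraint, so these results do not apply. Exact algorithms in oracle models are studied in [GLS88, DVZ26].

In Section 3 we close the gap. For $k\ge24$ and $nR\ge k^5$, every deterministic algorithm needs $\Omega(k^2\log(nR))$ calls. This matches the upper bound up to an absolute constant if $C\le(nR)^k$, and it includes graphs in which all edge data are 0 or 1. The bound allows each call to select a path by an arbitrary ordering of the cost and resource vectors. Hence path ranking does not help, and neither does an exact CSP solver used as a subroutine. We also obtain an $\Omega(d^2)$ bound for deterministic reductions from membership to linear optimization over 0/1 polytopes in dimension $d$.

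In Section 4 we show that a restriction on $C$ is needed. For fixed $k$ and $\log C\ge(\log(nR))^5$ we give an algorithm with $O(\log C/\log\log C)$ shortest path computations, which beats the center of gravity bound. It is optimal among deterministic algorithms as long as $\log C\le(nR)^{1/4}$.

All our bounds count calls and ignore other work. The lower bounds do not apply to algorithms that read all edge weights directly.

## 2 Relaxation and Calls

Logarithms are binary, $\|\cdot\|$ is the maximum norm, and parallel edges are allowed. We assume $R,C\ge1$ and put $N=nR$. The limits form a vector $\lambda\in[0..N]^k$. A path $p$ has cost $c_p$ and resource vector $r_p$, and we call $(c_p,r_p)$ a *path vector*. The task is to compute

$$LB=\min\Big\{\sum_p c_px_p\ :\ \sum_p x_p=1,\ \ \sum_p (r_p-\lambda)x_p\le0,\ \ x\ge0\Big\},$$

where $LB=\infty$ if the LP is infeasible. The algorithm knows $n,k,R,C,\lambda$. We consider two kinds of access to the graph.

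*Shortest path computations:* The algorithm chooses $w_0\ge0$ and $w\in\mathbb R^k_{\ge0}$. It receives the lexicographically smallest path vector among those minimizing $w_0c_p+w\cdot r_p$. Our upper bounds hold for any way of breaking ties.

*General calls:* The algorithm chooses any linear order on $\mathbb Z^{k+1}$ and receives the first path vector in that order. A shortest path computation is a general call. So is a request for the next vector in a ranking, or for an optimal CSP solution under limits of the algorithm's choice.

We use the center of gravity method of Levin and Newman in the following form [Bub15, Theorem 2.1].

**(CG)** Let $F:\mathbb R^k\to\mathbb R$ be convex and vary by at most $V$ on a given cube, and let $0<\varepsilon\le V$. Then $O(k\log(2V/\varepsilon))$ evaluations of $F$ and a subgradient yield a point of the cube whose value is within $\varepsilon$ of the minimum over the cube.

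The next lemma is standard. We include the proof because Section 4 uses its notation.

**Lemma 1.** *$LB$ can be computed with $O(k^2\log(kN)+k\log C)$ shortest path computations.*

*Proof.* Let $\Delta=((k+1)N)^{k+1}$. It bounds every determinant of order at most $k+1$ with entries in $[-N,N]$. Add an artificial path with cost $H=2nC\Delta$ and resource vector $\lambda-(1,\dots,1)$, and let $LB'$ be the new LP value.

The entries of a basic solution have a common denominator of at most $\Delta$. So a basic solution that uses the artificial path costs at least $2nC$. Hence $LB'=LB\le nC$ if the original LP is feasible, and $LB'>nC$ otherwise. Moreover, $LB'$ has denominator at most $\Delta$, so an approximation with error $1/(3\Delta^2)$ determines it.

Taking the maximum over all paths, including the artificial one, define

$$F(\theta)=\max_p\Big(-c_p+\sum_{i=1}^k\max\big\{(\lambda^{(i)}-r_p^{(i)})\theta_i,\ -N\theta_i\big\}\Big).\tag{1}$$

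This is a maximum of affine functions with gradients in $[-N..N]^k$, so it is $kN$-Lipschitz. If $\theta^+$ and $\theta^-$ are the positive and negative parts of $\theta$, then $F(\theta)=F(\theta^+)+N\sum_i\theta_i^-$. Thus one shortest path computation with weights $(1,\theta^+)$ gives the value and a subgradient, and LP duality gives $\min F=-LB'$. Since $F(\theta)\ge\|\theta\|-H$ and $F(0)\le0$, all minimizers lie in $[-H,H]^k$. Apply (CG) to this cube with $\varepsilon=1/(3\Delta^2)$. ∎

## 3 Many Resources

Our instances consist of $\Theta(k)$ groups of paths. Each group describes a concave function of one variable, as in the single resource case, and feasibility depends on the maximum of their sum. After every $\Theta(k)$ calls, an adversary moves this maximum by changing groups that have not yet been examined near it. Each move uses up only a constant number of bits of precision, and $k$ resources provide $\Theta(k\log N)$ bits.

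The adversary only ever deletes candidate paths and keeps all it has shown. For this reason the order used in a call is irrelevant. Waiting for a constant fraction of the summands to be queried, and then changing the others, is a device used by Woodworth and Srebro [WS16] for finite sums in high dimension.

### 3.1 The lower bound

In this subsection all costs are zero, so an instance is just a set of resource vectors.

**Theorem 1.** *Let $k\ge24$ and $h\ge1$ be integers and let $\lambda=(h,\dots,h)$. There is a number $q=\Theta(k^2\log(h+1))$ with the following property. For every deterministic algorithm there are nonempty sets $X^-\subseteq X^+\subseteq[0..2h]^k$ with $|X^+|\le q+k+1$ such that*

- *its first $q$ general calls receive the same answers on $X^-$ and on $X^+$;*
- *$\lambda\in\operatorname{conv}X^+$, but no $r\in\operatorname{conv}X^-$ satisfies $r\le\lambda$.*

*Proof.* Let $m=4\lfloor k/8\rfloor\ge12$, and let $T$ be the largest integer with

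$$24\cdot81^T\le(h+1)^{m/2-1}.\tag{2}$$

The right side is at least 32, so $T\ge0$ and $T+1=\Theta(k\log(h+1))$. Put $q=(T+1)m/4$. We may assume that the algorithm makes exactly $q$ calls.

*Code vectors:* Let $e_1,\dots,e_m$ be the unit vectors of $\mathbb R^m$, with indices modulo $m$. A *code vector* of *group* $i$ is a vector

$$\lambda+(e_i-e_{i+1},\ \alpha,\ \beta,\ 0),\qquad\alpha,\beta\in[-h..h]^{m/2},$$

where the last block has $k-2m$ coordinates. It lies in $[0..2h]^k$. It represents the line $y\mapsto ay+b$ with

$$a=\sum_{l=0}^{m/2-1}\alpha_l(h+1)^l,\qquad b=\sum_{l=0}^{m/2-1}\beta_l(h+1)^l.$$

*The adversary:* There are phases $j=0,\dots,T$ of $m/4$ calls each. Phase $j$ has the radius $\rho_j=2\cdot9^{T-j}$, an integer center $z_j$ and the interval $J_j=[z_j-\rho_j,z_j+\rho_j]$. For each group $i$ it also has a parabola $P_{ij}$ with integer coefficients and leading term $-y^2$.

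A line is *admissible* for group $i$ in phase $j$ if, for every $j'\le j$, it lies on or above $P_{ij'}$ throughout $J_{j'}$. A code vector is admissible if its line is admissible for its group. The set of admissible code vectors can only shrink from phase to phase. The adversary answers each call with the first admissible code vector in the requested order.

An answer in group $i$ is *close* in phase $j$ if its slope equals the derivative of $P_{ij}$ at an interior point of $J_j$. A group is *free* if none of its answers so far is close. Lemma 2 below shows that the adversary can ensure the following at the start of each phase $j$.

(a) $J_j\subseteq[0,2\rho_0]$ and $\frac1m\sum_iP_{ij}(y)=-(y-z_j)^2-\rho_j^2/4$.

(b) $-\frac54\rho_0^2\le P_{ij}\le\rho_0^2-\rho_j^2$ on $J_j$.

(c) Every tangent of $P_{ij}$ at a point of $J_j$ is admissible for group $i$, and its slope has absolute value at most $2\rho_0$.

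(d) All earlier answers are admissible, and at most $m/4$ of them are close.

By (2) and Lemma 3 below, every line with integer coefficients of absolute value at most $6\rho_0^2$ has a code vector in every group. By (b), the constant line $\rho_0^2$ is always admissible, so every call has an answer. At the end of a phase at most $m/2$ answers are close, so at least $m/2$ groups are free.

We need one estimate for free groups. Let $\tau_{ij}$ be the tangent of $P_{ij}$ at $z_j$, so that $P_{ij}(y)-\tau_{ij}(y)=-(y-z_j)^2$. Let $\ell$ be the line of an admissible answer in a free group $i$. Then $\ell-\tau_{ij}$ is at least $-\rho_j^2$ at both ends of $J_j$, and its slope has absolute value at least $2\rho_j$. Starting from the end where it is smaller, we get

$$\ell(y)-\tau_{ij}(y)\ \ge\ \rho_j^2-2\rho_j|y-z_j|\qquad(y\in J_j).\tag{3}$$

*The infeasible instance:* Let $X^-$ be the set of all answers. Suppose that a convex combination of them is at most $\lambda$, and let $\mu_i$ be the weight it puts on group $i$. The first $m$ coordinates give $\mu_i\le\mu_{i-1}$ for all $i$, so every $\mu_i$ equals $1/m$.

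The digit coordinates show that the corresponding combination of lines has nonpositive slope and intercept. Its value at $z_T\ge0$ is therefore nonpositive. On the other hand, every answer in group $i$ has value at least $P_{iT}(z_T)$ there. If the group is free, (3) improves this by $\rho_T^2$. By (a), the combination has value at least $-\rho_T^2/4+\rho_T^2/2>0$, a contradiction.

*The feasible instance:* Let $\ell_i=\tau_{iT}+1$. These lines have integer coefficients and are admissible in phase $T$ by (c). Since $\rho_T=2$, their sum is identically zero by (a). By (b) and (c), their slopes are at most $2\rho_0$ and their values at $z_T$ at most $\frac54\rho_0^2$ in absolute value. As $0\le z_T\le2\rho_0$, their coefficients are at most $6\rho_0^2$ in absolute value.

Choose $i$ uniformly at random and encode the two coefficients of $\ell_i$ by Lemma 3. This gives a random code vector of group $i$ that is admissible in phase $T$. Its mean is $\lambda$, because $\sum_i(e_i-e_{i+1})=0$, the mean digits are linear in the coefficients, and $\sum_i\ell_i=0$. By Carathéodory's theorem, $\lambda$ is in the convex hull of at most $k+1$ such code vectors. Add them to $X^-$ to obtain $X^+$.

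Both sets contain every answer, and all their members were admissible at the time of every call. So each answer is the first member of $X^-$, and of $X^+$, in the order that was requested. ∎

**Lemma 2.** *The adversary can maintain (a)–(d).*

*Proof.* The choice $z_0=\rho_0$ and $P_{i0}(y)=-(y-z_0)^2-\rho_0^2/4$ satisfies all four conditions.

Consider the end of phase $j<T$. Write $\rho=\rho_{j+1}$, so that $\rho_j=9\rho$, and put $u=y-z_j$. Each close answer determines the one point at which the parabola of its group has the same slope. There are at most $m/2$ close answers. So for some sign $\sigma$, at most $m/4$ of them have their point strictly between $z_j$ and $z_j+2\sigma\rho$. Choose a set $I$ of exactly $m/2$ free groups and put

$$z_{j+1}=z_j+\sigma\rho,\qquad P_{i,j+1}=\begin{cases}P_{ij}+4\sigma\rho u+38\rho^2&\text{if }i\in I,\\ P_{ij}&\text{otherwise.}\end{cases}$$

The coefficients remain integers. By symmetry assume $\sigma=1$. Then $J_{j+1}$ is given by $0\le u\le2\rho$ and lies in $J_j$.

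The new average of the parabolas is

$$-u^2-\tfrac{81}{4}\rho^2+2\rho u+19\rho^2=-(u-\rho)^2-\rho^2/4,$$

which proves (a). On $J_{j+1}$ the added term lies between $0$ and $46\rho^2\le\rho_j^2-\rho_{j+1}^2$, which proves (b).

For $i\notin I$ the parabola is unchanged and the interval is smaller. So (c) persists and the answers stay admissible. By the choice of $\sigma$, these groups together contain at most $m/4$ answers that are close in phase $j+1$.

Now let $i\in I$, and subtract $\tau_{ij}$ from all functions. The old parabola becomes $-u^2$ and the new one becomes $-u^2+4\rho u+38\rho^2$. The tangent of the new parabola at $u_0\in[0,2\rho]$ and the tangent of the old one at $u_0-2\rho$ are, respectively,

$$(4\rho-2u_0)u+u_0^2+38\rho^2\qquad\text{and}\qquad(4\rho-2u_0)u+(u_0-2\rho)^2.$$

They are parallel, and the first lies above the second. The second satisfies (c) in phase $j$, and the first lies on or above the new parabola by concavity. This proves (c).

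Finally, by (3) every answer in group $i$ is at least $81\rho^2-36\rho^2=45\rho^2$ on $J_{j+1}$, where the new parabola is at most $42\rho^2$. So it stays admissible. Its slope has absolute value at least $18\rho$, whereas the slopes of the new parabola on $J_{j+1}$ lie in $[0,4\rho]$. So it is not close, and (d) follows. ∎

**Lemma 3.** *Let $L\ge0$ and $a$ be integers with $|a|\le(h+1)^L$. There is a random vector $(\alpha_0,\dots,\alpha_L)\in[-h..h]^{L+1}$ that always satisfies $\sum_l\alpha_l(h+1)^l=a$ and has mean $(0,\dots,0,a/(h+1)^L)$.*

*Proof.* Put $a_0=a$. For $l<L$, obtain $a_{l+1}$ by rounding $a_l/(h+1)$ up or down at random so that its mean is preserved, and put $\alpha_l=a_l-(h+1)a_{l+1}$. Then $|\alpha_l|\le h$ and $\alpha_l$ has mean zero. By induction $|a_l|\le(h+1)^{L-l}$. So the last digit $\alpha_L=a_L$ lies in $[-1..1]$, and it has the stated mean. The sum telescopes to $a$. ∎

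### 3.2 Graphs and 0/1 polytopes

**Corollary 1.** *Let $k\ge24$ and $nR\ge k^5$. Every deterministic algorithm that decides whether $LB=0$ needs $\Omega(k^2\log(nR))$ general calls, even on feasible instances with costs in $\{0,1\}$. If also $C\le(nR)^k$, the deterministic complexity of computing $LB$ is $\Theta(k^2\log(nR))$ for both kinds of calls.*

*Proof.* Add a path with cost 1 and resource vector $\lambda$ to both instances of Theorem 1. This vector is known in advance, so a general call on the enlarged instance is simulated by one on the original instance. Now $LB=0$ for $X^+$ and $0<LB\le1$ for $X^-$. It remains to realize at most $q+k+2$ vectors as the paths of a graph.

If $R\ge N^{1/5}$, take $h=\lfloor R/2\rfloor$ and use one parallel edge for each vector.

Otherwise $n\ge N^{4/5}\ge k^4$, and we take $h=\lfloor n^{1/4}\rfloor$. Use internally disjoint paths of $2h$ edges with 0/1 data. By (2) we have $T+1\le mh/6$, so $q+k+2\le k^2h/2$. Hence at most $k^2h^2\le n$ nodes are needed.

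In both cases we fill up with isolated nodes, and $\log(h+1)=\Omega(\log N)$. The upper bound is Lemma 1. ∎

The same lower bound thus holds for approximating $LB$ within any multiplicative factor. It also holds if the topology is known and a call reveals the returned path with all its edge weights. To see this, give the first path the vector $(1,\lambda)$ and assign the other vectors to paths in order of first appearance. Fill unused paths with copies of $(1,\lambda)$, and resolve ties between copies in favor of the first path.

**Corollary 2.** *Let $d\ge48$. A deterministic algorithm that accesses a nonempty set $Y\subseteq\{0,1\}^d$ only by linear optimization, with lexicographic tie-breaking, needs $\Omega(d^2)$ calls to decide whether $(\frac12,\dots,\frac12)\in\operatorname{conv}Y$.*

*Proof.* Take $h=1$ and $k=\lfloor d/2\rfloor$. Let $\pi:\{0,1\}^d\to[0..2]^k$ add the coordinates in pairs, ignoring the last one if $d$ is odd. For $X\subseteq[0..2]^k$ put $Y=\pi^{-1}(X)$. An optimization over $Y$ is simulated by one general call on $X$, in which vectors are ordered by their best preimage.

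The average preimage of $r$ has $r^{(i)}/2$ in both coordinates of pair $i$, and $\frac12$ in an ignored coordinate. So $\operatorname{conv}Y$ contains the center of the cube if and only if $(1,\dots,1)\in\operatorname{conv}X$. Apply Theorem 1. ∎

## 4 Large Costs

We now turn to the term $k\log C$ in Lemma 1. In this section $k$ is fixed, and the constants in $O$, $\Omega$ and $\Theta$ may depend on it. Bounds of the form $\log/\log\log$ are familiar from problems with one parameter. They occur in Radzik's analysis of Newton's method [Rad92] and in the analysis of the chord algorithm by Daskalakis, Diakonikolas and Yannakakis [DDY16]. We obtain such a bound for any fixed number of resources.

**Theorem 2.** *Fix $k\ge1$, and let $C\ge4$ and $\log C\ge(\log N)^5$. Then $LB$ can be computed deterministically with $O(\log C/\log\log C)$ shortest path computations. If also $\log C\le N^{1/4}$, every deterministic algorithm needs $\Omega(\log C/\log\log C)$ shortest path computations.*

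*Proof.* For the lower bound we may assume that $C$ is large. Apply Lemma 4 below with the largest $T$ such that $10T(3T)^T\le C$. Then $T=\Theta(\log C/\log\log C)$. If $R\ge2T$, use parallel edges. Otherwise $R<\log C$, so $n\ge(\log C)^3\ge2T(kT+1)$, and we use internally disjoint paths of $2T$ edges.

For the upper bound we first tilt the function (1) so that it has a unique minimizer. Let $\theta^*$ be the lexicographically smallest minimizer of $F$. It gives a vertex of the epigraph. By Cramer's rule, each edge leaving this vertex has an integer direction $(\zeta,v)$ with entries of absolute value at most $\Delta$, where $\zeta$ is the change in height. By the choice of $\theta^*$, the vector $(\zeta,v_1,\dots,v_k)$ is lexicographically positive.

Put $\eta=1/(4\Delta)$ and $\gamma=(\eta,\eta^2,\dots,\eta^k)$. Then $\zeta+\gamma\cdot v\ge\eta^k/2\ge\eta^{k+1}\|v\|$. The edge directions generate the tangent cone at the vertex. Hence

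$$G(\theta)=\frac{F(\theta)+\gamma\cdot\theta}{kN+1}$$

is convex and 1-Lipschitz, and it satisfies

$$G(\theta)-G(\theta^*)\ge\|\theta-\theta^*\|/\kappa\quad\text{for all }\theta,\tag{4}$$

with $\kappa=(kN+1)\eta^{-k-1}$. Note that $\log\kappa=O(\log N)$.

We know that $\|\theta^*\|\le H$. By the proof of Lemma 1, it suffices to evaluate $F$ at a point within $1/(3kN\Delta^2)$ of $\theta^*$. Lemma 5 below finds one if we take $B=\max\{\log(3kNH\Delta^2),(\log\kappa)^5\}=\Theta(\log C)$. ∎

### 4.1 Nested hull segments

The construction adapts the coordinatewise adversary of [NY83, BGP17]. The resource deviations decrease by only one unit per level, and in exchange the costs must be large.

**Lemma 4.** *Let $T\ge1$. No deterministic algorithm computes $LB$ with $kT$ shortest path computations on all instances that have at most $kT+1$ paths, path resources in $[0..2T]$, limits $T$, and path costs in $[0..10T(3T)^T]$.*

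*Proof.* Put $K=3T$, $c_0=5TK^T$ and $a_j=(K-2)K^{j-1}$. A point $(x,c)$ of *plane* $i$ stands for the vector with cost $c_0+c$ whose resources equal the limits, except that resource $i$ is $T+x$.

Each plane has a state $(j,z)$, initially $(T,2K^T)$. While $j>0$ the plane has the segment

$$\{(x,\ -zx-ja_j):\ |x|\le j\}.$$

To *commit* the endpoint with $x=\sigma j$, where $\sigma=\pm1$, we add it to the instance and change the state to $(j-1,z+\sigma K^j)$. We always have $0<z<4K^T$, so $|c|\le c_0$ and all vectors are in the stated range.

For $j\ge2$ the new segment lies on or above the old one. Indeed, their vertical distance is at least

$$ja_j-(j-1)(K^j+a_{j-1})\ \ge\ K^{j-1}(K+1-3j)\ \ge\ 0.$$

The origin, which is common to all planes, lies above every segment.

At each of the $kT$ calls some segment still exists. Among the endpoints of all current segments, the adversary commits the one that the call ranks first. It then returns the best committed vector. Since $w_0\ge0$ and ties are lexicographic, a point on or above a segment never ranks before both endpoints. So no vector committed later can change this answer, and neither can the origin.

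All answers are therefore correct both for the set of committed vectors and for this set together with the origin. With the origin, $LB\le c_0$. For the instance without it, let $\theta_i>0$ be the final value of $z$ in plane $i$. A point committed there in state $(j,z)$ has

$$c+\theta_ix=j\big(\sigma(\theta_i-z)-a_j\big)\ \ge\ j\Big(K^j-\sum_{l=1}^{j-1}K^l-a_j\Big)>0.$$

Weak duality gives $LB>c_0$. ∎

### 4.2 A faster algorithm

At most scales, a function satisfying (4) is nearly a cone with its apex at $\theta^*$. Its supporting planes then pass almost through the apex. Two of them confine $\theta^*$ to a thin slab, which says much more than one cut of (CG).

**Lemma 5.** *Let $G:\mathbb R^k\to\mathbb R$ be convex and 1-Lipschitz, and let it satisfy (4) with a known $\kappa\ge2$. Let $B\ge\max\{2,(\log\kappa)^5\}$. Given a point within a known distance $\rho_0$ of $\theta^*$, we can find a point within $2^{-B}\rho_0$ of $\theta^*$ with $O(B/\log B)$ evaluations of $G$ and a subgradient.*

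*Proof.* Put $P=\lceil\sqrt B\rceil$, $\delta=B^{-1/(4k)}$ and $\rho_j=2^{-jP}\rho_0$ for all integers $j$. Increasing $B$ to a constant if necessary, we may assume

$$\delta\le(640k^2)^{-2}\qquad\text{and}\qquad2^P\ge k\kappa/\delta.\tag{5}$$

The algorithm runs $\lceil B/P\rceil$ rounds. Round $j$ turns a point within $\rho_j$ of $\theta^*$ into a point within $\rho_{j+1}$.

*Calm rounds:* For the analysis define

$$f(x)=G(\theta^*+x)-G(\theta^*),\qquad\varphi(x)=f(x)+f(-x),\qquad S_\varepsilon=\{x:\varphi(\varepsilon x)\le\varepsilon\}.$$

Each $S_\varepsilon$ is a symmetric convex body between the cubes of radius $1/2$ and $\kappa/2$. By convexity it grows as $\varepsilon$ decreases. Call round $j$ *calm* if $S_{\rho_{j+2}}\subseteq(1+\delta)S_{\rho_{j-1}}$.

Suppose round $j$ is not calm, and write $S=S_{\rho_{j-1}}$. Then $S_{\rho_{j+2}}$ contains a boundary point $p$ of $(1+\delta)S$. It therefore contains $(1-\delta/4)p+(\delta/4)S$, which is disjoint from $S$. So the volume grows by a factor of at least $1+(\delta/4)^k$. The total growth is at most $\kappa^k$. Treating the residues of $j$ modulo 3 separately, we find that at most $3k(4/\delta)^k\log\kappa=O(B^{9/20})$ rounds are not calm.

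*One round:* Write $\rho=\rho_{j+1}$. Lemma 6 below produces a candidate $y$ with $O(P/\log B)$ evaluations, and $\|y-\theta^*\|\le\rho$ if the round is calm. To test the candidate, run (CG) on the cube of radius $3\rho$ around $y$ with accuracy $\rho/(2\kappa)$. This takes $O(\log\kappa)$ evaluations. Accept the result $y'$ if $\|y'-y\|\le2\rho$.

By (4), the test accepts whenever $\|y-\theta^*\|\le\rho$. Conversely, an accepted $y'$ is within $\rho$ of $\theta^*$. Otherwise a step of length $\rho$ from $y'$ towards $\theta^*$ would stay in the cube and, by convexity and (4), lower $G$ by at least $\rho/\kappa$.

If the test rejects, run (CG) with accuracy $\rho/\kappa$ on the cube of radius $\rho_j$ around the starting point of the round. This takes $O(P)$ evaluations and happens only in rounds that are not calm. The total number of evaluations is

$$O\big(\sqrt B\,(P/\log B+\log\kappa)+B^{9/20}P\big)=O(B/\log B).\qquad∎$$

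**Lemma 6.** *In round $j$ one can compute, with $O(P/\log B)$ evaluations, a point that is within $\rho_{j+1}$ of $\theta^*$ if the round is calm.*

*Proof.* Let $M=16k$. We maintain a polytope $Z$, initially the cube of radius $2\rho_j$ around the starting point. One step does the following.

1. Choose a simplex of maximum volume in $Z$, with vertices $z,z+u_1,\dots,z+u_k$.
2. Evaluate $G$ at the points $z\pm Mu_i$. Let $\ell_i^\pm$ be the supporting affine functions obtained, with gradients $g_i^\pm$.
3. Choose $i$ maximizing $(g_i^+-g_i^-)\cdot u_i$, and let $\omega$ be the maximum. Intersect $Z$ with the slab $|\ell_i^+-\ell_i^-|\le20\delta M\omega$.

We perform $Q=\lfloor8kP/\log(1/\delta)\rfloor+1$ steps, stopping early if the intersection would have no interior. We then output a point of $Z$. This uses at most $2kQ=O(P/\log B)$ evaluations.

Assume that the round is calm. Put $\varepsilon=\rho_{j-1}$ and $\varepsilon'=\rho_{j+2}$, and let $\|\cdot\|_*$ be the norm with unit ball $S_\varepsilon$. Thus $2\|x\|/\kappa\le\|x\|_*\le2\|x\|$. We claim that

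$$(1-\delta)\|x\|_*-\varepsilon'\ \le\ \varphi(x)\ \le\ \|x\|_*\qquad\text{whenever }\|x\|_*\le\varepsilon.\tag{6}$$

The upper bound follows from convexity. For the lower bound let $\xi=\max\{\varphi(x),\varepsilon'\}$. Then $x/\xi\in S_\xi\subseteq S_{\varepsilon'}\subseteq(1+\delta)S_\varepsilon$, so $\|x\|_*\le(1+\delta)(\varphi(x)+\varepsilon')$.

Let $g$ be a subgradient of $f$ at a point $x$ with $\|x\|_*\le\varepsilon/2$. For $\|v\|_*=\varepsilon/2$ we have $g\cdot v\le f(x+v)\le\varepsilon$, since $0\le f\le\varphi$. Hence

$$|g\cdot v|\le2\|v\|_*\quad\text{for all }v.\tag{7}$$

Consider a step with $\theta^*\in Z$, and put $D=\max_i\|u_i\|_*$. By maximality of the simplex, every point of $Z$ has the form $z+\sum_i\alpha_iu_i$ with $|\alpha_i|\le1$. So $o=z-\theta^*$ satisfies $\|o\|_*\le kD$, and the probes $x=o\pm Mu_i$ satisfy $\|x\|_*\le2MD$. This is at most $\varepsilon/2$, by $D\le8\rho_j$ and (5). Call the step *large* if $D\ge\varepsilon'/\delta$.

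*A large step keeps a ball around $\theta^*$:* Take $i$ with $\|u_i\|_*=D$. Convexity, (6) and (7) give

$$M\omega\ \ge\ f(o+Mu_i)+f(o-Mu_i)-2f(o)\ \ge\ \varphi(Mu_i)-6kD\ \ge\ (1-\delta)MD-\delta D-6kD.$$

So $\omega\ge D/2$. Now let $\ell$ be the supporting function at any probe $\theta^*+x$, with gradient $g$. Using $f(-2x)\ge2f(-x)$ and (6), we get

$$0\le G(\theta^*)-\ell(\theta^*)=g\cdot x-f(x)\le f(2x)-2f(x)\le\varphi(2x)-2\varphi(x)\le2\delta\|x\|_*+2\varepsilon'\le5\delta MD.$$

Thus $|\ell_i^+-\ell_i^-|\le10\delta M\omega$ at $\theta^*$, for every $i$. By (7), this difference changes by at most $4\varepsilon'\le8\delta\omega$ within $\|\cdot\|_*$-distance $\varepsilon'$ of $\theta^*$. So the slab contains $\theta^*+\varepsilon'S_\varepsilon$.

*A large step shrinks the volume:* The function $\ell_i^+-\ell_i^-$ chosen in step 3 varies by at least $\omega$ on $Z$. So the width of the slab is at most $40\delta M$ times the width of $Z$ in the same direction. The volume of a convex body is at least its width times its largest cross-section in that direction, divided by $k$. Hence the step multiplies the volume of $Z$ by at most $40\delta Mk\le\sqrt\delta$.

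The initial cube contains $\theta^*+\varepsilon'S_\varepsilon$, whose volume is at least $(\varepsilon')^k$. If all $Q$ steps were large, we would have $(\varepsilon')^k\le\delta^{Q/2}(4\rho_j)^k$. This means $Q\log(1/\delta)\le2k(2P+2)$, contrary to the choice of $Q$.

So there is a first step that is not large. At that moment $\theta^*\in Z$, and every point of $Z$ is within $\|\cdot\|_*$-distance $2kD<2k\varepsilon'/\delta$ of $\theta^*$. In the maximum norm this distance is at most $k\kappa\varepsilon'/\delta\le\rho_{j+1}$, by (5). Later steps only shrink $Z$, so the output is as claimed. ∎

## 5 Conclusion

We determined, in two ranges, how many shortest path computations a deterministic algorithm needs to solve the relaxation of CSP. For $k\ge24$, $nR\ge k^5$ and $C\le(nR)^k$ the answer is $\Theta(k^2\log(nR))$. In this range no variant of the hull approach can beat the center of gravity method by more than a constant factor in the worst case, even with general calls. For fixed $k$ and $(\log(nR))^5\le\log C\le(nR)^{1/4}$ the answer is $\Theta(\log C/\log\log C)$.

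Three questions remain open. The adversary of Theorem 1 reacts to the calls, so the proof says nothing about randomized algorithms. For 0/1 polytopes a factor $\log d$ separates Corollary 2 from the cutting plane bound. Finally, we do not have tight bounds for costs between the two ranges.
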